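\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\aA}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathcal I}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{The cost of approximate controllability of polynomial heat equations by finitely many Fourier modes}
\author{Claude}
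\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a heat equation with a polynomial nonlinearity of degree $p\ge2$ on a torus of any dimension. The control is additive and acts on a fixed finite generating set of Fourier modes, which includes the constant mode. We estimate the cost of approaching every point of the unit ball of $C^r$ with accuracy $\e$, the cost being the supremum norm of the control plus the $p$-th power of that of the solution. If the uncontrolled equation has solutions that blow up, the cost is $\e^{-2p/((p-1)r)+o(1)}$. If it has none, the cost is $\exp(|\log\e|^{2+o(1)})$. Thus the cost is polynomial exactly when blow-up is possible.
\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}

This paper is concerned with the control system
\begin{equation}\label{0.1}
\p_tu-\nu\Delta u+f(u)=\eta(t,x),\qquad (t,x)\in(0,T)\times\T^d,\quad d\ge1,
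\end{equation}
where $\nu>0$ and $f$ is a real polynomial of degree $p\ge2$ with leading coefficient $\kappa$. The values of the control $\eta$ belong to
$$
\HH=\lspan\{\sin\langle x,k\rangle,\ \cos\langle x,k\rangle:\ k\in\II\}.
$$
Throughout, $\II\subset\Z^d$ is a finite symmetric set that contains $0$ and generates the group $\Z^d$. Nersesyan~\cite{Ner} proved that Eq.~\eqref{0.1} is approximately controllable in any time, whether or not it is globally well posed. We ask how large the controls have to be.

We call $f$ {\it dissipative} if $p$ is odd and $\kappa>0$. In that case all solutions of the uncontrolled equation are global. In every other case, some spatially constant solutions blow up in finite time.

Define the {\it cost} of a controlled trajectory to be
\begin{equation}\label{0.2}
\|\eta\|_{L^\infty}+\|u\|_{L^\infty}^p,
\end{equation}
the norms being taken in $(t,x)$. The second term has the same scaling as the first and charges for passing close to a blow-up. Fix $T>0$ and $u_0\in C(\T^d)$. Let $\CC(u_1,\e)$ be the infimum of the costs of trajectories with $u(0)=u_0$ and $\|u(T)-u_1\|_{L^\infty}\le\e$. For a H\"older exponent $r>0$, put
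$$
\CC_r(\e)=\sup\{\CC(u_1,\e):\ \|u_1\|_{C^r}\le1\},\qquad \ell=\log(1/\e).
$$

\begin{mtheorem}
Under the above assumptions, for any $r>0$ there are $c,C>0$ such that the following holds for all sufficiently small $\e$.

a) If $f$ is not dissipative, then
$$
c\,\ell^{-\frac{2p}{p-1}}\,\e^{-\frac{2p}{(p-1)r}}\le\CC_r(\e)\le C\,\e^{-\frac{2p}{(p-1)r}}.
$$

b) If $f$ is dissipative, then
$$
\exp\big(c\,\ell^2/\log\ell\big)\le\CC_r(\e)\le\exp\big(C\,\ell^2\log\ell\big).
$$
Part b) remains true if \eqref{0.2} is replaced by the norm of $\eta$ in $L^q(0,T;\HH)$, for any $q\in[1,\infty]$.
\end{mtheorem}

For example, Lipschitz targets cost $\e^{-3+o(1)}$ when $f(u)=-u^3$, whereas no power of $1/\e$ suffices for the Allen--Cahn nonlinearity $f(u)=u^3-u$. The exponents do not depend on $d$, $\II$, $\nu$ or $T$. The difference is also visible on individual targets. In case a), a real-analytic target costs $O(\ell^{2p/(p-1)})$. In case b), the cost of a generic $C^\infty$ target is not polynomially bounded (see Theorem~\ref{T:2.6}).

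Three limitations should be noted. The bounds leave a gap of a power of $\ell$ in a), and of a power of $\log\ell$ in the exponent in b). The lower bound in a) uses the second term of \eqref{0.2}. Finally, the source term and the bounded perturbation of $f$ allowed in~\cite{Ner} are not treated here.

Control by finitely many modes goes back to Agrachev and Sarychev~\cite{AS05,AS06}. Their method was developed, among others, by Shirikyan~\cite{Shi06}, Sarychev~\cite{Sar}, and Glatt-Holtz, Herzog, and Mattingly~\cite{GHM}. Buffe, Duca, and Parada~\cite{BDP} have recently extended it to polynomial equations on compact manifolds. These results are qualitative and, as is stressed in~\cite{BDP}, the sign of the nonlinearity plays no role in them. We are not aware of earlier estimates of the cost for Eq.~\eqref{0.1}. For the linear heat equation with a control supported in a subdomain, the cost is exponential in a power of $1/\e$; see Fern\'andez-Cara and Zuazua~\cite{FZ} and Koch, R\"uland, and Salo~\cite{KRS}, as well as Phung~\cite{Phu} for a semilinear problem.

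Several classical ideas enter the proof. Metric entropy was used by Shirikyan~\cite{Shi08} to disprove exact controllability by finite-dimensional forces, and in~\cite{KRS} to prove instability estimates. Our local construction combines Coron's return method~\cite{Cor}, averaging to high order in the spirit of Neishtadt~\cite{Nei}, the moment method~\cite{FR}, and the iteration of Lebeau and Robbiano~\cite{LR}. Saturation followed by a local exact result appears in the work of Duca, Pozzoli, and Urbani~\cite{DPU} on bilinear controls. The recursive correction of errors in case b) is modelled on the Solovay--Kitaev algorithm~\cite{DN}.

Let us explain where the dichotomy comes from. For any $f$, bounded controls can create trigonometric polynomials of high degree and exponentially small amplitude. If $f$ is not dissipative, then for every large $\lambda$ there is a constant state $a$ with $f'(a)=-\lambda$. A constant control holds the system at this state, which amplifies all frequencies well below $\sqrt\lambda$. The price is $|a|^p\asymp\lambda^{p/(p-1)}$.

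A dissipative equation has no such amplifier. Frequency $N$ is then reached in about $\log N$ saturation steps. In the usual scheme, each step requires the square of the accuracy of the following one. We observe that most of the error made at a step lies in the space which that step controls, so it can be removed by repetition. The accuracy then deteriorates only by a logarithmic factor at each step.

The lower bound in b) has to cover all controls. It is based on the {\it action} $\int(1+\|u\|_{L^\infty})^{p-1}\dd t$. On an interval of small action, the states attainable from a given point lie very close to a space of low dimension, however rough that point is. On an interval of large action, the solution forgets its past on some small cube. Hence, on one such cube, $u(T)$ is described by too few bits to approximate an arbitrary target.

Section~\ref{S:1} collects elementary estimates. In Section~\ref{S:2}, we derive the Main Theorem from four propositions, which are proved in Sections~\ref{S:3}--\ref{S:6}.

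\subsection*{Notation}

After rescaling time, we assume that $\nu=1$.

\smallskip\noindent
$\T^d=\R^d/2\pi\Z^d$, and $S_t=e^{t\Delta}$ is the heat semigroup.

\smallskip\noindent
$\|\cdot\|$ is the supremum norm in $x$, and $\|v\|_W=\sum_k|\hat v_k|$ is the Wiener norm. Both are algebra norms for which $S_t$ is a contraction. Distances refer to $\|\cdot\|$.

\smallskip\noindent
$\deg k$ is the least number of elements of $\II$ whose sum is $k\in\Z^d$. It is comparable to $|k|$, and we fix $c_\circ>0$ with $|k|^2\ge c_\circ(\deg k)^2$.

\smallskip\noindent
$\TT_N$ is the space of real trigonometric polynomials with spectrum in $\{\deg k\le N\}$, and $P_N$ is the Fourier projection onto it. Thus $\TT_1=\HH$ and $\TT_N\TT_{N'}\subset\TT_{N+N'}$. Bernstein's inequality gives $\|\p_j\phi\|\le CN\|\phi\|$ on $\TT_N$.

\smallskip\noindent
$c,C,C_1,\dots$ are positive constants that may depend on $d,\II,f,T,u_0,r$.

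\section{Preliminary estimates}\label{S:1}

A {\it trajectory} on $[a,b]$ is a function $u\in C([a,b]\times\T^d)$ such that
\begin{equation}\label{1.1}
u(t)=S_{t-a}u(a)+\int_a^tS_{t-s}\big(\eta(s)-f(u(s))\big)\dd s
\end{equation}
for some $\eta\in L^1(a,b;\HH)$. The next estimate does not involve the control.

\begin{lemma}\label{L:1.1}
For any trajectory and any $N\ge1$,
$$
\dist\big(u(t)-S_{t-a}u(a),\TT_{pN}\big)\le C\int_a^t(1+\|u(s)\|)^{p-1}\dist(u(s),\TT_N)\dd s.
$$
The same inequality holds with all norms and distances taken in the Wiener norm.
\end{lemma}

\begin{proof}
If $\phi\in\TT_N$ is a best approximation of $v$, then $\|\phi\|\le2\|v\|$, $f(\phi)\in\TT_{pN}$, and $\|f(v)-f(\phi)\|\le C(1+\|v\|)^{p-1}\|v-\phi\|$. The distance to $\TT_{pN}$ is a seminorm that vanishes on $\HH$ and is not increased by $S_t$. Apply it to \eqref{1.1}.
\end{proof}

\begin{lemma}\label{L:1.2}
Let $f$ be dissipative and $b-a\le T$. For any initial state and control, the solution exists on $[a,b]$ and
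\begin{equation}\label{1.2}
\|u(t)\|\le C\big(1+\|u(a)\|+\|\eta\|_{L^1(a,b;\HH)}\big).
\end{equation}
The difference $v=u-y$ of two trajectories with the same control satisfies
\begin{gather}
|v(t,x)|\le e^{C_0(t-a)}\,\E\Big[|v(a,X_{t-a})|\exp\Big(-c_0\int_a^t|u(s,X_{t-s})|^{p-1}\dd s\Big)\Big],\label{1.3}\\
\int_a^b\|v(t)\|^{p-1}\dd t\le C\log(2+\|v(a)\|),\label{1.4}
\end{gather}
where $X$ is the Brownian motion with generator $\Delta$ issued from $x$.
\end{lemma}

\begin{proof}
Integrating the inequality $f'(z)\ge c|z|^{p-1}-C$ over a segment, we get
\begin{equation}\label{1.5}
\frac{f(z)-f(z')}{z-z'}\ge c_0(|z|+|z'|)^{p-1}-C_0.
\end{equation}
The Feynman--Kac formula gives \eqref{1.2} (take $z'=0$) and \eqref{1.3}. By the maximum principle, $e^{-C_0(t-a)}\|v(t)\|$ is at most the solution of $\dot z=-c_0z^p$, $z(a)=\|v(a)\|$. This implies \eqref{1.4}.
\end{proof}

\section{Main result}\label{S:2}

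The first proposition holds for every $f$ and concerns exponentially small states.

\begin{proposition}\label{P:2.1}
Let $K$ be a sufficiently large integer, $\tau=K^{-1/2}$, and $e^{-K^{7/4}}\le\rho\le e^{-K^{5/4}}$. Let $v_0\in C(\T^d)$ and $\phi\in\TT_K$ satisfy $\|v_0\|,\|\phi\|\le\rho$. Then there is a trajectory of duration at most $2\tau$ and cost at most $C$ that starts from $v_0$ and ends within
$$
e^{K^{7/6}}\rho\,\big(\rho+e^{-c_\circ K^{3/2}}\big)
$$
of $e^{-f'(0)\tau}S_\tau\phi$.
\end{proposition}

\begin{corollary}\label{C:2.2}
There is a trajectory of finite cost with $u(0)=u_0$ and $u(T/2)=0$.
\end{corollary}

\begin{proof}
Let $K_{j+1}=\lceil3K_j/2\rceil$ and $\rho_j=e^{-K_j^{5/4}}$, with $K_0$ large. As $(3/2)^{5/4}<2$, Proposition~\ref{P:2.1} with $\phi=0$ steers the ball of radius $\rho_j$ into that of radius $\rho_{j+1}$. The total duration is at most $CK_0^{-1/2}\le T/4$. The concatenated control and solution are bounded, so the solution is continuous up to the limiting time, where it vanishes. The control $f(0)$ then keeps it at zero.

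It remains to enter the ball of radius $\rho_0$ at time $T/4$. A short free evolution makes the state smooth. By the Main Theorem of~\cite{Ner}, Eq.~\eqref{0.1} is approximately controllable in $H^s$, for an integer $s>d/2$, in any time by controls in $L^2(\HH)$. By Proposition~1.1 of~\cite{Ner}, the solution persists and depends continuously on the control under small $L^2$ perturbations. Hence the control can be taken bounded.
\end{proof}

Thanks to this corollary, the upper bounds need only be proved for short trajectories issued from zero. These are supplied by the next two propositions.

\begin{proposition}\label{P:2.3}
If $f$ is not dissipative, there is $C_1$ with the following property. Let $n,N\ge1$ be integers, $\varrho\ge1$, $\lambda\ge C_1(nN)^2$, and let $\phi_j\in\TT_{jN}$ satisfy
$$
\sum_{j=1}^n\varrho^j\|\phi_j\|\le\lambda^{1/(p-1)}/C_1.
$$
Then there is a trajectory of duration at most $C\lambda^{-1/4}$ and cost at most $C\lambda^{p/(p-1)}$ that starts from $0$ and ends within $C\lambda^{1/(p-1)}\varrho^{-n}+e^{-\sqrt\lambda}$ of $\phi_1+\dots+\phi_n$.
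\end{proposition}

\begin{proposition}\label{P:2.4}
Let $p$ be odd, $N$ large, and $\phi\in\TT_N$ with $\|\phi\|\le N$. Then there is a trajectory of duration at most $1/N$ and cost at most $\exp(C\log^2N\,\log\log N)$ that starts from $0$ and ends within $1/N$ of $\phi$.
\end{proposition}

The last proposition bounds the local entropy of the attainable set.

\begin{proposition}\label{P:2.5}
Let $f$ be dissipative and $M$ large. There are an integer $Q$ with $\log Q\asymp(\log M\,\log\log M)^{1/2}$, a family of $Q^d$ cubes of side $\pi/Q$, and a set $\NN\subset C(\T^d)$ with $\log\#\NN\le Q^{C}$, such that the following holds. For any trajectory on $[0,T]$ with $\sup_t\|u(t)\|\le M$, there is $w\in\NN$ such that $|u(T)-w|\le1/M$ on one of the cubes.
\end{proposition}

\begin{proof}[Proof of the Main Theorem]
{\it Step 1. Upper bounds.} Let $\|u_1\|_{C^r}\le1$. By Jackson's theorem, there is $\phi\in\TT_N$, with $N\asymp\e^{-1/r}$, such that $\|u_1-\phi\|\le\e/2$. We use Corollary~\ref{C:2.2} and wait at zero.

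In case a), we finish with Proposition~\ref{P:2.3}, taking $\phi_1=\phi$, $\phi_j=0$ for $j\ge2$, $\lambda=C_1(nN)^2$, and $\varrho=\lambda^{1/(p-1)}/(2C_1)$. For a fixed $n$ with $2(n-1)>r(p-1)$, the error is $o(\e)$ and the cost is $O(N^{2p/(p-1)})$. In case b), we increase $N$ to $\lceil2/\e\rceil$ if necessary and finish with Proposition~\ref{P:2.4}.

\medskip
{\it Step 2. Lower bound in a).} Consider a trajectory of cost at most $M$, where we may assume that $M$ is large. Put $\mu=M^{1/p}$, $\sigma=c\mu^{1-p}$, and $a=T-\sigma$. The heat kernel on $\R^d$ shifted by $iy$ has $L^1$ norm $e^{|y|^2/4t}$. Hence $S_t$ widens a strip of holomorphy by $\sqrt t$, while multiplying the supremum norm by at most $e^{1/4}$. Moreover, $\sqrt{t-a}\le\sqrt{s-a}+\sqrt{t-s}$, and $|\eta|\le CM$ for $|\mathrm{Im}\,x|\le1$. So, for small $c$, the right-hand side of \eqref{1.1} is a contraction on the set of functions that are holomorphic in $|\mathrm{Im}\,x|<\sqrt{t-a}$ and bounded by $2\mu$, for $a<t\le T$. By uniqueness, the fixed point is $u$, whence
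$$
|\hat u_k(T)|\le2\mu\,e^{-|k|\sqrt\sigma}.
$$
Choose $N\asymp\e^{-1/r}$ so that $u_1=4\e\cos Nx_1$ is in the unit ball of $C^r$. If $\|u(T)-u_1\|\le\e$, then $N\sqrt\sigma\le\log(2\mu/\e)$. This implies that $M\ge c(N/\ell)^{2p/(p-1)}$.

\medskip
{\it Step 3. Lower bound in b).} Apply Proposition~\ref{P:2.5} with $M=\exp(c\ell^2/\log\ell)$, and let $N=Q^{b}$ for a large integer constant $b$. Let $x_j$ be the points of the grid $(2\pi/N)\Z^d$ in $\T^d$. Take a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and for signs $\sigma_j=\pm1$ put
$$
g_\sigma(x)=4\e\sum_j\sigma_j\chi(N(x-x_j)).
$$
As $\log N\le C\sqrt c\,\ell$, we have $\|g_\sigma\|_{C^r}\le C\e N^r\le\sqrt\e$ if $c=c(r)$ is small.

Fix any $v\in C(\T^d)$. Suppose that a trajectory bounded by $M$ ends within $2\e$ of $v+g_\sigma$. Then $|w-v-g_\sigma|\le3\e$ on one of the cubes, for some $w\in\NN$. The cube and $w$ determine $\sigma_j$ at all grid points of that cube, and there are at least $N/(4Q)$ of them. The proportion of such $\sigma$ is therefore at most $Q^d\,\#\NN\,2^{-N/(4Q)}<1$. We have proved the following:
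\begin{equation}\label{2.1}
\parbox{0.85\textwidth}{for any $v\in C(\T^d)$ there is a smooth $g$ with $\|g\|_{C^r}\le\sqrt\e$ such that no trajectory bounded by $\exp(c\ell^2/\log\ell)$ ends within $2\e$ of $v+g$.}
\end{equation}
Taking $v=0$ gives the lower bound. By \eqref{1.2}, it also holds for the $L^1$ norm of the control, which proves the last assertion of the theorem.
\end{proof}

The same propositions give information on individual targets.

\begin{theorem}\label{T:2.6}
a) If $f$ is not dissipative and $u_1$ is real-analytic, then $\CC(u_1,\e)=O(\ell^{2p/(p-1)})$.

b) If $f$ is dissipative, then for all $u_1$ in a residual subset of $C^\infty(\T^d)$,
$$
\limsup_{\e\to0}\frac{\log\log(3+\CC(u_1,\e))}{\log\ell}=2.
$$
\end{theorem}

\begin{proof}
a) Put $\phi_1=P_1u_1$ and $\phi_j=(P_j-P_{j-1})u_1$ for $j\ge2$. Then $\sum\varrho^j\|\phi_j\|<\infty$ for some $\varrho>1$. Use Corollary~\ref{C:2.2} and Proposition~\ref{P:2.3} with $N=1$, $\lambda=C_1n^2$, and $n$ a large multiple of $\lceil\ell\rceil$.

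b) The upper limit is at most $2$ by Corollary~\ref{C:2.2} and Proposition~\ref{P:2.4}. Let $G_j$ consist of the smooth $u_1$ that, for some $\e<1/j$, are at distance greater than $\e$ from the set of final states of trajectories bounded by $\exp(\ell^{2-1/j})$. This set is open. It is dense because \eqref{2.1} holds for every $r$. The required residual set is $\bigcap_jG_j$.
\end{proof}

\section{Proof of Proposition~\ref{P:2.1}}\label{S:3}

We construct an approximate trajectory from zero to zero along which the linearised equation is controllable in projection, with an explicit bound.

\begin{lemma}\label{L:3.1}
Let $K$ be a large integer and $\tau_0=K^{-4}$. There are smooth real functions $\bar u$ and $\bar\eta$ on $[0,3\tau_0]\times\T^d$ such that $\bar\eta(t)\in\HH$, $\bar u(0)=\bar u(3\tau_0)=0$, and
\begin{equation}\label{3.1}
\|\bar u\|_W+\|\bar\eta\|\le C,\qquad\|\p_t\bar u-\Delta\bar u+f(\bar u)-\bar\eta\|\le e^{-K^2/2}.
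\end{equation}
Moreover, for any $\phi\in\TT_K$ there is a real function $\alpha(t)$, with $|\alpha|\le e^{K^{9/8}}\|\phi\|_W$, such that the solution of
\begin{equation}\label{3.2}
\p_tv-\Delta v+f'(\bar u)v=\alpha(t)
\end{equation}
with $v(0)=0$ satisfies $P_Kv(3\tau_0)=\phi$.
\end{lemma}

\begin{proof}
{\it Step 1. Auxiliary variables.} Write $\II=\{0,\pm l_1,\dots,\pm l_D\}$ and $l_0=0$. We work with functions of $\theta=(\theta_0,\dots,\theta_D)\in\T^{D+1}$. Their Fourier modes are indexed by $n=(n_0,n')$, and $|n|$ is the $\ell^1$ norm. Let $q$ be the multiplier by the squared Euclidean length of $\sum n_jl_j$. For $\xi\in\R^{D+1}$, the substitution
\begin{equation}\label{3.3}
\theta_j=\langle l_j,x\rangle+\xi_j(t-2\tau_0)
\end{equation}
turns $\p_t+\xi\cdot\nabla+q$ into $\p_t-\Delta$. It does not increase the Wiener norm, and it sends real functions with spectrum in $\{|n'|\le1\}$ to $\HH$.

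Put $m=K^2$. Let $\Pi$ and $\Pi'$ be the Fourier projections to $\{|n|\le m\}$ and $\{|n|\le m,\ |n'|\ge2\}$. We also use the algebra norm $|U|_*=\sum e^{|n|}|\hat U_n|$.

Let $Z=2\sum_{j=1}^D\cos\theta_j$ and
$$
\zeta^*=e^{-i\theta_0}+e^{i(p-2)\theta_0}Z\quad(p\ge3),\qquad\zeta^*=(1+i\sqrt2\cos\theta_0)Z\quad(p=2).
$$
The averages $\langle\cdot\rangle$ over $\theta_0$ satisfy
\begin{equation}\label{3.4}
\langle f(\zeta^*)\rangle\in\lspan\{1,Z\},\qquad\langle f'(\zeta^*)\rangle=f'(0)+\kappa p(p-1)Z.
\end{equation}
Indeed, for $p\ge3$, a term containing $Z^j$ survives averaging only in the power $(\zeta^*)^{j(p-1)}$, and $2(p-1)>p$. For $p=2$, we have $\langle\zeta^*\rangle=Z$ and $\langle(\zeta^*)^2\rangle=0$.

The function $\zeta^*$ is not real, so we include it in a holomorphic family. For $z\in\mathbb C^4$ with $|z_j|<20$, put
$$
\zeta_z=z_1\,\mathrm{Re}\,\zeta^*+z_2\,\mathrm{Im}\,\zeta^*,\qquad\omega(n)=\frac{\omega_0n_0}{z_4}+\sum_{j=1}^D\omega_jn_j,
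$$
where $\Omega=K^{2D+20}$, $\omega_j=\Omega(5m)^{j-1}$ for $j\ge1$, and $\omega_0=20\,\Omega(5m)^D$. The largest nonzero term dominates the sum, so
\begin{equation}\label{3.5}
|\omega(n)|\ge\Omega/2\quad\text{for }0<|n|\le2m.
\end{equation}
For these $n$, the function $1/\omega(n)$ is holomorphic in $z_4$, and it vanishes at $z_4=0$ if $n_0\ne0$. Eventually $z$ will be chosen in the real box
$$
\mathcal B=[0,K^{-b}]^2\times[1/2,1]^2,
$$
with $b$ a large constant. For $z\in\mathcal B$, we define $\xi$ by $\langle\xi,n\rangle=\omega(n)/z_3$. Then $|\xi|\le K^C$, with $C$ independent of $b$.

\medskip
{\it Step 2. The return trajectory.} Take $\chi\in C_0^\infty(0,3\tau_0)$ equal to $1$ on $[\tau_0,2\tau_0]$ and such that $|\chi^{(s)}|\le K^{7s}$ for $s\le m$. It is obtained by convolving an indicator function with $m$ mollifiers of width $\tau_0/(10m)$. Regarding $\omega$ as a multiplier, define
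$$
w_0=0,\qquad w_{j+1}=-z_3(i\omega)^{-1}\Pi'\big(\p_tw_j+qw_j+f(\chi\zeta_z+w_j)\big).
$$
The algebra norms
$$
N_j(w)=\sum_{s=0}^{m-j}\frac{K^{-7s}}{s!}\sup_t|\p_t^sw|_*
$$
satisfy $N_0(\chi\zeta_z)\le C$ and $N_{j+1}(\p_tw)\le K^9N_j(w)$. Also, $q\le CK^4$ on the range of $\Pi$. By \eqref{3.5} and induction,
$$
N_j(w_{j+1}-w_j)\le(CK^9/\Omega)^{j+1}\le e^{-j-1},\qquad0\le j\le m.
$$
Put $U=\chi\zeta_z+w_m$. This function is holomorphic in $z$ and satisfies $|U|_*\le C$. It vanishes near $t=0$ and $t=3\tau_0$, and it does not depend on $t$ in $[\tau_0,2\tau_0]$. For $z\in\mathcal B$, it is real and
\begin{gather*}
(\p_t+\xi\cdot\nabla+q)U+f(U)=\tilde\eta+\xi\cdot\nabla(w_m-w_{m+1})+(1-\Pi)f(U),\\
\tilde\eta=(\p_t+\xi\cdot\nabla+q)(\chi\zeta_z)+(\Pi-\Pi')f(U).
\end{gather*}
The last two terms of the first line are $O(K^Ce^{-m})$. The function $\tilde\eta$ has spectrum in $\{|n'|\le1\}$, and it is $O(1)$ if $b$ is large. Thus, for every $z\in\mathcal B$, substitution \eqref{3.3} in $U$ and $\tilde\eta$ gives $\bar u$ and $\bar\eta$ satisfying \eqref{3.1}.

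\medskip
{\it Step 3. Choice of $z$.} Let $t\in[\tau_0,2\tau_0]$. On the range of $\Pi$, endowed with the Wiener norm, the operator $G=\Pi(q+f'(U))$ has norm at most $CK^4$. For $k\in\Z^{D+1}$ with $|k|\le m$, let $R(\sigma)$ be the multiplier $n\mapsto(\sigma+i\omega(k-n))^{-1}$, and put
\begin{equation}\label{3.6}
\mathsf P_k=\frac1{2\pi i}\oint_{|\sigma|=\Omega/4}\ \sum_{j\ge0}R(\sigma)\big(z_3GR(\sigma)\big)^j\dd\sigma.
\end{equation}
For $z_4\ne0$, this is the spectral projection of $i\omega+z_3G$ near $i\omega(k)$. By \eqref{3.5}, it is holomorphic in the whole polydisc, and it differs from the projection to the mode $k$ by $O(K^4/\Omega)$. Let $\beta_k(z)$ be the $k$-th Fourier coefficient of $\mathsf P_k1$. Then $|\beta_k|\le2$. We claim that there is $z\in\mathcal B$ such that
\begin{equation}\label{3.7}
|\beta_k(z)|\ge\exp(-CK\log^5K)\quad\text{whenever }k_0=0,\ |k|\le K.
\end{equation}

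First take $z=(1,i,z_3,0)$. By \eqref{3.4}, all $w_j$ vanish on $[\tau_0,2\tau_0]$, so $U=\zeta^*$. As $R(\sigma)$ annihilates the modes with $n_0\ne0$, we may replace $f'(U)$ in \eqref{3.6} by $f'(0)+\kappa p(p-1)Z$. Multiplication by $Z$ moves a mode by one lattice step. Hence the coefficient of $z_3^{|k|}$ in $\beta_k$ is $(-i\kappa p(p-1))^{|k|}\Sigma(k)$, where
$$
\Sigma(k)=\sum\ \prod_{s<|k|}\frac1{\omega(k-n^s)},
$$
the sum being over the shortest lattice paths $0=n^0,\dots,n^{|k|}=k$. Separating the first step, we get $\Sigma(0)=1$ and $\omega(k)\Sigma(k)=\sum_{k_j\ne0}\Sigma(k-\sgn(k_j)\mathbf e_j)$, where $\mathbf e_j$ are the coordinate vectors. By induction,
$$
\Sigma(k)=\prod_{k_j\ne0}\frac1{|k_j|!\,(\sgn(k_j)\,\omega_j)^{|k_j|}}.
$$
Cauchy's inequality now shows that $|\beta_k|\ge K^{-CK}$ at some point of the closed unit polydisc.

To pass to real parameters, we use Cartan's estimate~\cite[Lecture~11]{Lev} in the following form. Suppose $F$ is holomorphic in $|z|<20$, $|F|\le2$, and $\max_{|z|\le1}|F|\ge e^{-L}$ with $L\ge1$. Then, for $0<\vartheta<1/2$, we have $|F|\ge\vartheta^{CL}$ on $[0,1]$ outside a set of measure $\vartheta$.

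Take $\vartheta=K^{-b-D-1}$. There are $O(K^D)$ indices $k$ in \eqref{3.7}. So we can replace the first coordinate of the points found above by a single number in $[0,K^{-b}]$, at the price of multiplying $L$ by $C\log K$. Doing the same for the other three coordinates, each in its own interval, we obtain \eqref{3.7}. We fix this $z$.

\medskip
{\it Step 4. The moment problem.} On the range of $\Pi$, the operator $A=\xi\cdot\nabla+G$ has simple eigenvalues $\mu_k=i\langle\xi,k\rangle+O(K^4)$, with spectral projections $\mathsf P_k$. We have $\mathsf P_k1=\beta_k\varphi_k$, where $\varphi_k$ is the eigenvector whose $k$-th coefficient is $1$. It satisfies $\|\varphi_k-e^{i\langle k,\theta\rangle}\|_W\le CK^4/\Omega$.

Fix a representation $\sum_{j\ge1}k_jl_j$, with $k_0=0$ and $|k|\le K$, for each frequency of $\TT_K$. This lifts $\phi$ linearly to a function $\sum b_ke^{i\langle k,\theta\rangle}$ of the same Wiener norm. We look for $\alpha$ supported in $[\tau_0,2\tau_0]$ such that
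$$
\int_0^{\tau_0}e^{-\mu_ks}\alpha(2\tau_0-s)\dd s=b_k/\beta_k,\qquad|k|\le m,
$$
the right-hand side being read as $0$ when $b_k=0$. Take $\alpha(2\tau_0-s)=\tau_0^{-1}\sum_{|n|\le m}a_ne^{\mu_ns}$. The matrix of the system for $(a_n)$ has size $O(K^{2D+2})$, unit diagonal, and off-diagonal entries $O(K^4/\Omega)$. So its inverse is bounded in $\ell^1$, and \eqref{3.7} gives $|\alpha|\le\exp(CK\log^5K)\|\phi\|_W$.

The solution of $\dot V+AV=\alpha$, $V(\tau_0)=0$, satisfies $V(2\tau_0)=\sum b_k\varphi_k$. Since $-\xi\cdot\nabla-q$ generates contractions for $|\cdot|_*$, and $|f'(U)|_*\le C$, we have $|V|_*\le C\sup|\alpha|$. Thus the discarded term obeys
$$
\|(1-\Pi)(f'(U)V)\|_W\le Ce^{-m}\sup|\alpha|.
$$
After substitution \eqref{3.3}, the solution of \eqref{3.2} satisfies $\|v(2\tau_0)-\phi\|_W\le K^{-1}\|\phi\|_W$. As $K^2\tau_0$ is small, it follows that $\|v(3\tau_0)-\phi\|_W\le\frac12\|\phi\|_W$. This remains true after replacing $\alpha$ by its real part. The linear map $\phi\mapsto P_Kv(3\tau_0)$ on $\TT_K$ therefore has an inverse of norm at most $2$, and the lemma follows.
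\end{proof}

We can now prove Proposition~\ref{P:2.1}. By linearity and the lemma, there is $\alpha$ such that the solution of \eqref{3.2} with $v(0)=v_0$ satisfies $P_Kv(3\tau_0)=\phi$ and
$$
|\alpha|+\|v\|\le\rho':=CK^de^{K^{9/8}}\rho.
$$
Continue for a further time $\tau$ with $\bar u=0$, $\bar\eta=f(0)$, and $\alpha=0$. The final value of $v$ differs from $e^{-f'(0)\tau}S_\tau\phi$ by at most
$$
C\rho'\sum_{\deg k>K}e^{-|k|^2\tau}\le K^C\rho'e^{-c_\circ K^{3/2}}.
$$
The function $\bar u+v$ satisfies Eq.~\eqref{0.1} with control $\bar\eta+\alpha$ up to an error $C\rho'^2+e^{-K^2/2}\le C'\rho'^2$. By Gronwall's inequality, the exact solution exists and stays within $C\rho'^2$ of $\bar u+v$. The proposition follows. \qed

\section{Proof of Proposition~\ref{P:2.3}}\label{S:4}

{\it Step 1. The amplifier.} Taking $C_1$ large, we may assume that $\lambda$ is large. Since $\inf f'=-\infty$, there is $a_*\in\R$ with $f'(a_*)=-\lambda$, and $|a_*|\asymp\lambda^{1/(p-1)}$. Put $K=\lceil(\lambda/c_\circ)^{1/2}\rceil\ge nN$ and $\tau=K^{-1/2}$, so that $cK^{3/2}\le\lambda\tau\le c_\circ K^{3/2}$.

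Let $a(t)$ be the continuous function on $[-\tau,0]$ that vanishes at both ends, equals $a_*$ on $[-\tau+1/\lambda,-1/\lambda]$, and is affine on the two remaining intervals. We use the spatially constant control $\eta=\dot a+f(a)$, which is $O(\lambda^{p/(p-1)})$. The equation for $v=u-a$ reads
\begin{equation}\label{4.1}
\p_tv=\Delta v-f'(a)v-\sum_{j=2}^p\frac{f^{(j)}(a)}{j!}v^j,
\end{equation}
and its coefficients satisfy
\begin{equation}\label{4.2}
\int_{-\tau}^0|f'(a)+\lambda|\dd t\le C,\qquad|f^{(j)}(a)|\le C\lambda|a_*|^{1-j}.
\end{equation}

\medskip
{\it Step 2. Solving backwards.} Consider polynomials $\sum_{j\ge1}z^jv_j$ in a formal variable $z$, with $v_j\in\TT_{jN}$. They form an algebra with the submultiplicative norm $|v|_\varrho=\sum\varrho^j\|v_j\|$. Discarding the powers $z^j$ with $j>n$ turns \eqref{4.1} into an ODE in a finite-dimensional space, on which $\Delta$ has norm at most $C(nN)^2\le\lambda/100$.

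We solve this ODE backwards from $v(0)=\sum z^j\phi_j$. Put $\mu=|v(0)|_\varrho\le C|a_*|/C_1$. As long as $|v|_\varrho/|a_*|$ is small, the nonlinear terms have norm at most $C\lambda|v|_\varrho^2/|a_*|\le\lambda|v|_\varrho/100$. For large $C_1$, Gronwall's inequality and \eqref{4.2} therefore give
$$
|v(t)|_\varrho\le C\mu\,e^{-0.95\lambda|t|},\qquad-\tau\le t\le0.
$$
Let $\bar v(t)\in\TT_{nN}$ be the value of $v(t)$ at $z=1$. Then $\bar v(0)=\sum\phi_j$, and $\bar v$ satisfies \eqref{4.1} up to the discarded terms. Their supremum norm is at most
$$
C\varrho^{-n}\lambda\mu^2|a_*|^{-1}e^{-1.9\lambda|t|}.
$$

\medskip
{\it Step 3. Conclusion.} The function $\phi=e^{f'(0)\tau}e^{-\tau\Delta}\bar v(-\tau)\in\TT_K$ has norm at most $\rho=e^{-0.9\lambda\tau}$. Proposition~\ref{P:2.1} steers $0$, at bounded cost, to a state $u(-\tau)$ within $e^{-1.7\lambda\tau}$ of $\bar v(-\tau)$. From this state we apply the control of Step 1.

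The function $w=u-a-\bar v$ solves a linear heat equation whose source is the discarded terms. Its potential is at least $f'(a)-0.05\lambda$ as long as $(\|\bar v\|+\|w\|)/|a_*|$ is small. By the maximum principle and \eqref{4.2},
$$
\|w(t)\|\le Ce^{(1.05-1.7)\lambda\tau}+C\varrho^{-n}\frac{\lambda\mu^2}{|a_*|}\int_0^\infty e^{(1.05-1.9)\lambda s}\dd s\le e^{-\sqrt\lambda}+C\varrho^{-n}\frac{\mu^2}{|a_*|}.
$$
For large $C_1$, the smallness condition thus persists up to $t=0$. In particular, $\|u\|\le2|a_*|$, and the required bounds follow. \qed

\section{Proof of Proposition~\ref{P:2.4}}\label{S:5}

In this section, all norms and symbols $O(\cdot)$ refer to the Wiener norm, which dominates the supremum norm. Let $J=\lceil\log_pN\rceil$. Choose $A_0=N^C$ so that $\|\phi\|_W\le A_0$ and $\Delta$ has norm at most $A_0^2\le A_0^{p-1}$ on $\TT_{p^J}$.

\medskip
{\it Step 1. Decomposition into a bounded number of powers.} We claim that, for any integer $R\ge1$, any $g\in\TT_{pR}$ with $\|g\|_W\le1$ can be written as
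\begin{equation}\label{5.1}
g=-\kappa\sum_{i=1}^m\psi_i^p,\qquad\psi_i\in\TT_R,\quad\|\psi_i\|_W\le C,
\end{equation}
where $m$ and $C$ do not depend on $R$.

Write each frequency of $g$ as $\sum_{l\in\II}n_ll$, with $n_l\ge0$ and $\sum n_l=pR$. Round each $n_l$ down to a multiple $n_l'$ of $\lceil R/\#\II\rceil$. Then $\sum n'_l\ge(p-1)R$, and only boundedly many vectors $n'$ occur. For each of them, fix integers $0\le n''_l\le n'_l$ with sum $(p-1)R$. Grouping the frequencies according to $n'$, we express $g$ as a sum of boundedly many products. Each consists of $p-1$ exponentials of degree at most $R$ and one complex polynomial of degree at most $R$ and norm at most $1$. Separate real and imaginary parts and use the polarisation identity
$$
g_1\cdots g_p=\frac1{2^pp!}\sum_{\sigma_i=\pm1}\sigma_1\cdots\sigma_p(\sigma_1g_1+\dots+\sigma_pg_p)^p.
$$
As $p$ is odd, the coefficients can be absorbed into the powers. This proves \eqref{5.1}.

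\medskip
{\it Step 2. The induction hypothesis.} We say that $\mathrm H(R,\delta,\Gamma)$ holds if the following is true. For any $A\ge A_0$, any $v$, and any $g\in\TT_R$ with $\|v\|_W,\|g\|_W\le A$, there is a trajectory on some interval $[0,\tau]$, of cost at most $\Gamma A^p$, such that $u(0)=v$ and
\begin{gather}
\|u(\tau)-S_\tau(v+g)\|_W\le\delta A,\label{5.2}\\
\|(1-P_R)(u(t)-S_tv)\|_W\le\delta A\quad\text{for all }t,\label{5.3}\\
\int_0^\tau(A+\|u\|_W)^{p-1}\dd t\le\delta.\label{5.4}
\end{gather}
Note that \eqref{5.4} implies $\tau\le\delta A^{1-p}$. The control $\eta(t)=\tau^{-1}S_tg$, with $\tau=c\delta A^{1-p}$, shows that $\mathrm H(1,\delta,C/\delta)$ holds for all $\delta\le1$. We shall prove that, for $pR\le p^J$, $\Gamma\ge1$, and $\delta$ below a fixed constant,
\begin{equation}\label{5.5}
\mathrm H(R,\delta,\Gamma)\ \Longrightarrow\ \mathrm H\big(pR,\,C\delta\log(1/\delta),\,\Gamma\delta^{-p}\big).
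\end{equation}

\medskip
{\it Step 3. One round.} Put $\Lambda=c_1/\delta$, where $c_1\le1$ is chosen below and $\delta$ is so small that $\Lambda$ is large. Let $s\in[A/\Lambda,A]$ and $a=\Lambda s\ge A$. Take a state $w=O(A)$ and $\psi\in\TT_R$ with $\psi=O(1)$. We make three moves: we add $a\psi$ using $\mathrm H(R,\delta,\Gamma)$ with amplitude $Ca$, we apply the zero control for a time $s/a^p$, and we add $-a\psi$ in the same way as before.

After the first move, the state is $S_tw+a\psi+O(\delta a)$, because $A_0^2t\le\delta$. During the second move, $u=O(a)$ and the integral of $f(u)$ is $O(s)$. The heat flow changes $a\psi$ by $O(sA_0^2a^{1-p})=O(A/\Lambda)$. Hence $u=a\psi+O(A)$ and
$$
f(u)=\kappa a^p\psi^p+O(a^{p-1}A).
$$
So the nonlinear term contributes $-\kappa s\psi^p+O(A/\Lambda)$ to \eqref{1.1}. After the third move, at a time $t\le Ca^{1-p}/\Lambda$, the state is
$$
S_tw-\kappa s\psi^p+O(c_1s+A/\Lambda).
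$$

A {\it round} consists of these moves for $\psi_1,\dots,\psi_m$. By \eqref{5.1}, for any $g'\in\TT_{pR}$ with $\|g'\|_W\le s$ and any $w$ with $\|w\|_W\le4A$, there is a round leading from $w$ to $S_t(w+g')+O(c_1s+A/\Lambda)$. The constants so far do not depend on $c_1$. We fix $c_1$ so small that this error is at most $s/4+C\delta A$, and that the cost is at most $\Gamma(Ca)^p\le\Gamma\delta^{-p}A^p$. By \eqref{5.3}, \eqref{5.4} and the above estimates, during a round we have
\begin{equation}\label{5.6}
\|(1-P_R)u\|_W\le CA,\qquad\int(A+\|u\|_W)^{p-1}\dd t\le C\delta.
\end{equation}

\medskip
{\it Step 4. Correction of the error.} Let $g\in\TT_{pR}$ and $\|v\|_W,\|g\|_W\le A$. Starting from $v$, we perform rounds with $s=s_i=2^{-i}A$, $i=0,1,\dots$. At the beginning of each round we take $g'=P_{pR}\,\rho(t)$, where
$$
\rho(t)=S_t(v+g)-u(t).
$$
We continue as long as $s_i\ge C_2\delta A$, with $C_2$ a large constant. There are at most $\log_2(1/\delta)$ rounds.

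We check by induction that $\|P_{pR}\,\rho\|_W\le s_i$ and $\|u\|_W\le4A$ at the beginning of round $i$. After that round, $\|P_{pR}\,\rho\|_W\le s_i/4+C\delta A\le s_{i+1}$. By Lemma~\ref{L:1.1} and \eqref{5.6}, at all times so far,
$$
\|(1-P_{pR})\rho(t)\|_W=\|(1-P_{pR})(u(t)-S_tv)\|_W\le CA\delta\log(1/\delta)\le A.
$$
Hence $\|u\|_W\le2A+\|\rho\|_W\le4A$ at the end of the round, which closes the induction. These two estimates and \eqref{5.6} prove \eqref{5.5}.

\medskip
{\it Step 5. Conclusion.} Start from $\delta_0=\exp(-C_3\log N\,\log\log N)$ and apply \eqref{5.5} $J$ times. The numbers $\delta_j$ increase, so
$$
\delta_j\le\delta_0\big(C\log(1/\delta_0)\big)^J\le(2NA_0)^{-1},\qquad j\le J,
$$
if $C_3$ and then $N$ are large. Thus $\mathrm H(p^J,\delta_J,\Gamma)$ holds with
$$
\Gamma\le C\delta_0^{-pJ-1}\le\exp(C\log^2N\,\log\log N).
$$
Take $v=0$, $g=\phi$, and $A=A_0$. As $\|S_\tau\phi-\phi\|_W\le\tau A_0^3\le\delta_JA_0$, the proposition follows. \qed

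\section{Proof of Proposition~\ref{P:2.5}}\label{S:6}

Here $f$ is dissipative, so $p\ge3$. For large $M$, put
$$
n=\big\lceil(\log M/\log\log M)^{1/2}\big\rceil,\qquad Q=\lceil M^{20p/n}\rceil,\qquad R=p^n.
$$
We shall repeatedly use the relations
\begin{equation}\label{6.1}
Q^n\ge M^{20p},\qquad Q=M^{o(1)},\qquad C^n\log M=Q^{o(1)},\qquad(\log M)^n\le Q^{C}.
\end{equation}
In particular, $R=Q^{o(1)}$. Divide $\T^d$ into $Q^d$ cubes of side $2\pi/Q$. For such a cube $B$, let $\mu B$ be the concentric cube dilated by $\mu$. The cubes in the proposition are the cubes $\frac12B$.

The {\it action} of a trajectory on an interval $J$ is
$$
\aA(u,J)=\int_J(1+\|u(t)\|)^{p-1}\dd t.
$$
We say that a trajectory $y$ is {\it quiet} on $J$ if $\sup_J\|y\|\le M^2$ and $\aA(y,J)\le1/Q$.

\begin{lemma}\label{L:6.1}
Let $y$ be quiet on $[a,b]$, and let $\gamma\ge1$ be a constant.

(i) If $y(a)=0$, then $\|y(t)-P_Ry(t)\|\le M^{-10p}$ for all $t$.

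(ii) If $b-a\ge Q^{-\gamma}$, then $\dist(y(b),\TT_{Q^\gamma})\le M^{-3}$.
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{L:1.1}, the numbers $E_j=\sup_t\dist(y(t),\TT_{p^j})$ satisfy $E_{j+1}\le CE_j/Q$. So $E_n\le M^2(C/Q)^n$. The norm of $P_R$ is at most $CR^d$, and the claim follows from \eqref{6.1}.

(ii) Put $a_j=a+j(b-a)/n$, $R_j=p^j\lceil Q^{3\gamma/4}\rceil$, and $E_j=\sup_{t\ge a_j}\dist(y(t),\TT_{R_j})$. For $t\ge a_{j+1}$,
$$
\dist(S_{t-a_j}y(a_j),\TT_{R_0})\le M^2\sum_{\deg k>R_0}e^{-|k|^2Q^{-\gamma}/n}\le M^{-4}.
$$
Lemma~\ref{L:1.1} on $[a_j,t]$ gives $E_{j+1}\le CE_j/Q+M^{-4}$. Thus $E_n\le M^{-3}$, while $R_n\le Q^\gamma$.
\end{proof}

The action is defined with the supremum norm, so it could a priori be carried by thin spikes, which would damp very little. The next lemma excludes this. For $J=[a,b]$, put
$$
D_J(x)=\int_a^b\big(S_{b-t}|u(t)|^{p-1}\big)(x)\dd t.
$$

\begin{lemma}\label{L:6.2}
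Let $u$ be a trajectory bounded by $M$ on $J$, where $|J|\le Q^{-3}$. If $\aA(u,J)\ge Q$, then $D_J>Q^{-d-2}$ everywhere on some cube $B$.
\end{lemma}

\begin{proof}
Suppose that every cube contains a point $x_B$ with $D_J(x_B)\le Q^{-d-2}$. Define seminorms by
$$
[g]_t^{p-1}=\sum_B\big(S_{b-t}|g|^{p-1}\big)(x_B).
$$
Then $\int_J[u(t)]_t^{p-1}\dd t\le Q^{-2}$ and $[g]_t\le Q^d\|g\|$. If $g\in\TT_R$ and $|g|$ attains its maximum in $B$, Bernstein's inequality gives $|S_{b-t}g(x_B)|\ge(1-CR/Q)\|g\|$. By Jensen's inequality,
\begin{equation}\label{6.2}
\|g\|\le2[g]_t,\qquad g\in\TT_R.
\end{equation}

Let $0<h\le|J|$. Choose $t_1\in[a,a+h/2]$ with $[u(t_1)]_{t_1}^{p-1}\le2Q^{-2}/h$. Let $y$ be the trajectory with the same control as $u$ and $y(t_1)=0$, and put $v=u-y$. By \eqref{1.3}, $|v(t)|\le CS_{t-t_1}|u(t_1)|$. Hence $\|y\|\le CM$ and $[v(t)]_t\le C[u(t_1)]_{t_1}$.

Suppose that $y$ is quiet on $[t_1,t_2]$, where $t_2\le a+h$. Lemma~\ref{L:6.1}(i) and \eqref{6.2} give $\|y(t)\|\le2[y(t)]_t+1$ on this interval, so
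$$
\aA(y,[t_1,t_2])\le C\int_{t_1}^{t_2}\big(1+[u(t)]_t^{p-1}+[v(t)]_t^{p-1}\big)\dd t\le CQ^{-2}.
$$
By continuity in $t_2$, the trajectory $y$ is quiet on all of $[t_1,a+h]$. Together with \eqref{1.4}, this gives $\aA(u,[a+h/2,a+h])\le C\log M$.

We sum over the numbers $h=2^{-j}|J|$ exceeding $M^{-p}$. The remaining interval has action at most $1$. Thus $\aA(u,J)\le C\log^2M<Q$, a contradiction.
\end{proof}

The third lemma describes what can be reached from a given state with small action.

\begin{lemma}\label{L:6.3}
For each $w\in C(\T^d)$ there is a subspace $V(w)\subset C(\T^d)$ of dimension at most $Q^C$ with the following property. Let $u$ be a trajectory on $[0,b]$, where $M^{-5p}\le b\le Q^{-3}$, such that
$$
u(0)=w,\qquad\sup_t\|u(t)\|\le M^{3/2},\qquad\int_0^b(1+\|w\|+\|u(t)\|)^{p-1}\dd t\le Q^{-2}.
$$
Then $\dist(u(b),V(w))\le M^{-3}$.
\end{lemma}

\begin{proof}
{\it Step 1. Localisation.} Let $y$ be the trajectory with the same control and $y(0)=0$, and put $v=u-y$. By \eqref{1.3}, $\|v\|\le C\|w\|$. Hence $y$ is quiet, and
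\begin{equation}\label{6.3}
\int_0^b(1+\|w\|+\|y(t)\|)^{p-1}\dd t\le CQ^{-2}.
\end{equation}
For each cube $B$, fix a continuous function $\chi_B$ with values in $[0,1]$, equal to $1$ on $3B$ and supported in $4B$. Let $y_B(t)$ be $\chi_B$ times the Taylor polynomial of degree $n$ of $P_Ry(t)$ at the centre of $B$. By Bernstein's inequality, the Taylor remainder on $4B$ is at most $2M^2(CR/Q)^n$. With Lemma~\ref{L:6.1}(i), this gives
\begin{equation}\label{6.4}
\|y_B(t)\|\le1+\|y(t)\|,\qquad|y-y_B|\le M^{-9p}\ \text{on }3B.
\end{equation}
All the functions $f^{(i)}(y_B(t))$ belong to a space $Y$ of dimension at most $(\log M)^C$, which depends on $B$ but not on the trajectory.

\medskip
{\it Step 2. Expansion.} For complex $z$ with $|z|\le Q$, consider the problem
$$
\p_t\tilde v-\Delta\tilde v+z\big(f(y_B+\tilde v)-f(y_B)\big)=0,\qquad\tilde v(0)=w.
$$
By \eqref{6.3}, its Duhamel map is a contraction of the ball of radius $2(1+\|w\|)$. The solution is holomorphic in $z$, so $\tilde v=\sum z^jv_j$ with $\|v_j\|\le2(1+\|w\|)Q^{-j}$. Here $v_0(t)=S_tw$ and
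$$
v_{j+1}(t)=-\int_0^tS_{t-s}F_j(s)\dd s,\qquad F_j=\sum_{i=1}^p\frac{f^{(i)}(y_B)}{i!}\sum_{j_1+\dots+j_i=j}v_{j_1}\cdots v_{j_i}.
$$

For $z=1$, the difference $v-\tilde v$ solves a linear heat equation with zero initial data. By \eqref{1.5}, the potential is at least $-C_0$, and the source is bounded by $CM^{2p}|y-y_B|$. A Brownian motion issued from $2B$ leaves $3B$ before time $Q^{-3}$ with probability at most $Ce^{-cQ}$. So \eqref{6.4} and the bounds for $v_j$ give
\begin{equation}\label{6.5}
\Big|v(b)-\sum_{j=0}^nv_j(b)\Big|\le M^{-4}\quad\text{on }2B.
\end{equation}

\medskip
{\it Step 3. Approximating spaces.} Put $\delta=M^{-5p}$. On $C(\T^d)$ we have $\|\Delta^jS_t\|\le j!(C/t)^j$. Expand $S_t$ to order $C\log M$ at the points $t_i=(1+c)^i\delta\le1$. For a subspace $W$, let $\mathcal Z(W)$ be the sum of the corresponding spaces $\Delta^jS_{t_i}W$. Then $\dim\mathcal Z(W)\le C\log^2M\,\dim W$ and
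$$
\dist(S_tg,\mathcal Z(W))\le\delta\|g\|,\qquad g\in W,\quad\delta\le t\le1.
$$
Put $V_0=\mathcal Z(\R w)$ and $V_{j+1}=\mathcal Z(W_j)$, where $W_j$ is spanned by the products $YV_{j_1}\cdots V_{j_i}$ with $1\le i\le p$ and $j_1+\dots+j_i=j$. For $j\le n$, there are at most $Cn^p$ such tuples of indices. By induction,
$$
\dim V_j\le\beta^{(p+1)j+1},\qquad j\le n,
$$
with $\beta=(\log M)^C$. By \eqref{6.1}, these dimensions are at most $Q^C$.

Let $E_j=\sup_{t\ge\delta}\dist(v_j(t),V_j)$, so that $E_0\le\delta M^2$. For $j<n$, we have $\|F_j\|\le Cn^pM^{2p}$ and, when $s\ge\delta$,
$$
\dist(F_j(s),W_j)\le Cn^p(1+\|w\|+\|y(s)\|)^{p-1}\max_{i\le j}E_i.
$$
In the integral for $v_{j+1}$, we treat separately the times $s<\delta$ and $s>t-\delta$, and use \eqref{6.3}. This gives
$$
E_{j+1}\le Cn^pQ^{-2}\max_{i\le j}E_i+Cn^pM^{2p}\delta.
$$
Hence $E_j\le M^{-2p}$ for all $j\le n$.

Let $V_B=V_0+\dots+V_n$, and let $\{\psi_B\}$ be a partition of unity subordinate to the cubes $2B$. By \eqref{6.5} and Lemma~\ref{L:6.1}(i), the space $V(w)=\TT_R+\sum_B\psi_BV_B$ has the required properties.
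\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:2.5}]
Put $\gamma=2d+5$. Let $\NN_0$ be an $M^{-3}$-net, containing $0$, of the ball of radius $2M$ in $\TT_{Q^{\gamma+5}}$. It can be chosen with $\log\#\NN_0\le Q^C$. Let $u$ be a trajectory bounded by $M$.

\medskip
{\it Step 1. Reduction to bounded action.} We show that there are a time $t_0\in[T-Q^{-3},T-M^{-p}]$, a cube $B$, and a trajectory $y$ on $[t_0,T]$ such that
\begin{gather}
\|y\|\le CM,\qquad\aA(y,[t_0,T])\le CQ^\gamma,\qquad\dist(y(t_0),\NN_0)\le2M^{-3},\label{6.6}\\
|u(T)-y(T)|\le M^{-2}\quad\text{on }\tfrac12B.\label{6.7}
\end{gather}

{\it Case 1: $\aA(u,[T-Q^{-3},T])<Q^\gamma$.} Divide the first half of this interval into $Q^{\gamma+1}$ equal parts. On one of them $u$ is quiet. Let $t_0$ be its right endpoint and take $y=u$. Then \eqref{6.6} follows from Lemma~\ref{L:6.1}(ii).

{\it Case 2: $\aA(u,[T-Q^{-3},T])\ge Q^\gamma$.} Choose $t_0$ with $\aA(u,[t_0,T])=Q^\gamma$. Then $T-t_0\ge M^{-p}$. Let $y$ have the same control as $u$, with $y(t_0)=0$. Lemma~\ref{L:1.2} gives \eqref{6.6}.

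Divide $[t_0,T]$ into $Q^{\gamma-1}$ intervals of action $Q$. By Lemma~\ref{L:6.2}, there is a cube $B$ such that $D_J>Q^{-d-2}$ on $B$ for at least $Q^{d+4}$ of them. For such an interval $J=[a,b]$, put
$$
Y_J=Q^{-1}\int_J|u(t,X_{T-t})|^{p-1}\dd t\in[0,1].
$$
Given the Brownian path up to time $T-b$, the mean of $Y_J$ is $D_J(X_{T-b})/Q$. As $e^{-Y_J}\le1-Y_J/2$, the conditional mean of $e^{-Y_J}$ is at most $1-Q^{-d-3}/2$ on the event $\{X_{T-b}\in B\}$. A path issued from $x\in\frac12B$ leaves $B$ before time $Q^{-3}$ with probability at most $Ce^{-cQ}$. Using \eqref{1.3}, the inequality $c_0\ge1/Q$, and successive conditioning, we get
$$
|u(T,x)-y(T,x)|\le CM\Big(e^{-cQ}+\big(1-Q^{-d-3}/2\big)^{Q^{d+4}}\Big)\le M^{-2}.
$$
This is \eqref{6.7}.

\medskip
{\it Step 2. Subdivision.} We construct times $t_0<t_1<\dots<t_m=T$, with $m\le Q^{\gamma+4}$, such that
\begin{equation}\label{6.8}
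t_{i+1}-t_i\ge M^{-5p},\qquad\int_{t_i}^{t_{i+1}}(1+\|y(t_i)\|+\|y(t)\|)^{p-1}\dd t\le CQ^{-3}.
\end{equation}
First divide $[t_0,T]$ into $Q^{\gamma+3}$ intervals on which $y$ has equal action. Each such interval $[a,a+h]$ has action at most $CQ^{-3}$. Its length is $h\ge M^{-2p}$, because the total action is at least $M^{-p}$ and $\|y\|\le CM$.

Let $j_*$ be the first integer with $4^{-j_*}h\le M^{-3p}$. For $1\le j\le j_*$, insert a point $s_j$ at which $\|y\|$ is minimal on $a+[4^{-j}h,2\cdot4^{-j}h]$. Then $(1+\|y(s_j)\|)^{p-1}4^{-j}h\le CQ^{-3}$, and the piece starting at $s_j$ has length between $2\cdot4^{-j}h$ and $8\cdot4^{-j}h$. The piece starting at $a$ has length comparable to $M^{-3p}$. So \eqref{6.8} holds for all pieces, and $j_*\le C\log M$.

\medskip
{\it Step 3. Counting.} Define $\NN_{i+1}$ as the union, over $w\in\NN_i$, of minimal $M^{-3}$-nets of the balls of radius $M^2$ in $V(w)$. These sets do not depend on the trajectory, and
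$$
\log\#\NN_{i+1}\le\log\#\NN_i+CQ^C\log M.
$$

Let $w\in\NN_i$ be nearest to $y(t_i)$, and put $d_i=\|y(t_i)-w\|$. Assume that $d_i\le M^{-2}$. By \eqref{1.3}, the trajectory issued from $w$ at time $t_i$, with the control of $y$, stays within $e^{C_0(t-t_i)}d_i\le1$ of $y$. By \eqref{6.8}, Lemma~\ref{L:6.3} applies to it on $[t_i,t_{i+1}]$. Therefore
$$
d_{i+1}\le e^{C_0(t_{i+1}-t_i)}d_i+2M^{-3}.
$$
Starting from \eqref{6.6}, we obtain by induction $d_i\le C(i+1)M^{-3}\le M^{-2}$ for all $i\le m$. In view of \eqref{6.7}, the set $\NN=\bigcup_{i\le Q^{\gamma+4}}\NN_i$ has the required properties.
\end{proof}

\end{document}
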